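\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\Li}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the error expansions for averages\\ computed with Langevin splitting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leimkuhler, Matthews and Stoltz expanded the invariant measures of first- and second-order splitting schemes for Langevin dynamics in powers of the timestep, and identified the leading corrections. Their proof depends on a regularity theorem of Talay and Kopec for the hypoelliptic Poisson equation. We give a short, self-contained proof of the expansions, including this regularity theorem, under the same assumptions. The analysis rests on a single Girsanov identity, which replaces the weighted Sobolev estimates. The corrections are read off from the energy error of the Hamiltonian substeps. The same argument gives expansions to all orders, with only even powers for symmetric schemes.

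\smallskip
\noindent\emph{Keywords:} Langevin dynamics; splitting schemes; invariant measure; Talay--Tubaro expansion; Poisson equation; Girsanov's theorem.
\end{abstract}

\section{Introduction}

Many quantities of interest in molecular simulation are averages with respect to the canonical measure
\[
\mu(\rmd q\,\rmd p)=Z^{-1}\rme^{-\beta H(q,p)}\,\rmd q\,\rmd p,
\qquad H(q,p)=V(q)+\frac12p^TM^{-1}p .
\]
Here $\beta>0$ is the inverse temperature and $M$ is a positive diagonal mass matrix. With periodic boundary conditions, the position $q$ lies in a flat torus $\mathcal M$ of dimension $D$, and the phase space is $\cE=\mathcal M\times\RR^D$. A standard way to sample $\mu$ is to integrate the Langevin dynamics with friction $\gamma>0$,
\begin{equation}\label{eq:langevin}
\left\{\begin{aligned}
\rmd q_t&=M^{-1}p_t\,\rmd t,\\
\rmd p_t&=-\nabla V(q_t)\,\rmd t-\gamma M^{-1}p_t\,\rmd t+\sigma\,\rmd W_t,
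\end{aligned}\right.
\qquad \sigma=\sqrt{2\gamma/\beta},
\end{equation}
by splitting it into exactly solvable parts. For a timestep $h$, the resulting Markov chain samples a biased measure $\mu_h$. The main result of Leimkuhler, Matthews \& Stoltz (2016, Section~2.4), cited below as LMS, is that for splittings of order $\alpha=1$ or $2$,
\begin{equation}\label{eq:intro}
\int_\cE\psi\,\rmd\mu_h=\int_\cE\psi\,\rmd\mu+h^\alpha\int_\cE\psi f_\alpha\,\rmd\mu+\mathrm O(h^{2\alpha}),
\end{equation}
where $f_\alpha$ is determined by an explicit Poisson equation. This expansion, of the type introduced by Talay \& Tubaro (1990), justifies the formal computations of Leimkuhler \& Matthews (2013).

The difficult step is to solve the Poisson equation of \eqref{eq:langevin} among functions whose derivatives all grow at most polynomially. LMS take this from Talay (2002) and Kopec (2013). Kopec's proof, which already simplifies Talay's, combines the ergodicity theorem of Mattingly, Stuart \& Higham (2002), weighted energy estimates for derivatives of every order, and Sobolev embedding. Later treatments of related dynamics use hypocoercivity in Sobolev spaces of arbitrary order (see Journel (2023) and Gouraud, Journel \& Monmarch\'e (2024)).

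Our purpose is to prove \eqref{eq:intro}, this step included, from textbook facts alone: It\^o's formula, Girsanov's theorem for bounded drifts, the Burkholder--Davis--Gundy inequality and the Krylov--Bogoliubov theorem. The friction is arbitrary but fixed. We do not revisit the further results of LMS on the overdamped limit and on transport coefficients.

\subsection*{Summary of the results and organization of the paper}

The results are stated in Section~\ref{sec:results}, where Theorems~\ref{thm:first} and~\ref{thm:second} are the two theorems of LMS summarized by \eqref{eq:intro}. Section~\ref{sec:proofs} contains the proofs. The simplifications, and the earlier ideas they draw on, are as follows.

\begin{itemize}
\item The Poisson equation is solved with one identity, \eqref{eq:shift}, obtained by adding a deterministic cubic to the trajectory. This change of measure is due to Guillin \& Wang (2012), who derived from it a first-derivative formula and Harnack inequalities. We observe that on the torus it supplies at once the three facts we need: propagation of regularity, smoothing of every order, and overlap of transition probabilities. Overlap gives decay by the short proof of Harris' theorem in Hairer \& Mattingly (2011) and Hairer, Mattingly \& Scheutzow (2011), which we include. Smoothing then passes the decay on to derivatives. This last device is familiar for elliptic diffusions. Ye \& Zhang (2026) use it, with the same cubic, for second and some third derivatives of the Langevin semigroup when the friction exceeds a threshold.

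\item The only estimate needed on the Markov chain is a moment bound, which we obtain for all schemes and all moments by variation of constants. The underlying decomposition of the momentum appears in the minorization proof of LMS; see also Bou-Rabee (2026). As Remark~4.1 of LMS suggests, no convergence rate for the chain is required.

\item A short induction on the order of the error replaces the approximate inverses of LMS. The recursion for the coefficients is that of Debussche \& Faou (2012), and testing against solutions of the Poisson equation follows Mattingly, Stuart \& Tretyakov (2010); see also Abdulle, Vilmart \& Zygalakis (2014). Uniqueness in this recursion gives the ``TU lemma'' of LMS at the level of power series. By the usual argument for symmetric methods (see Hairer, Lubich \& Wanner (2006)), it also removes all odd powers, a fact which LMS announce and prove up to the third power.

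\item The corrections are computed from an energy error, without the Baker--Campbell--Hausdorff formula. That the Hamiltonian substeps govern the bias was shown by Bou-Rabee \& Owhadi (2010) and Abdulle, Vilmart \& Zygalakis (2015).
\end{itemize}

\section{Error estimates for the invariant measure}\label{sec:results}

As in LMS, the only assumption is that $V\in C^\infty(\mathcal M,\RR)$.

\subsection*{Functional setting and notation}

Let $\Li_s(q,p)=1+|p|^{2s}$ for integers $s\geq1$. We write $\cS$ for the space of smooth functions $\varphi$ on $\cE$ such that each derivative $\partial^r\varphi$, $|r|\geq0$, is bounded by a multiple of some $\Li_s$. We set $\nu(\varphi)=\int_\cE\varphi\,\rmd\nu$ and $\tS=\{\varphi\in\cS:\mu(\varphi)=0\}$. A star denotes the formal adjoint on $\cS$ for the scalar product of $L^2(\mu)$. Constants $K$ may change from line to line, but never depend on the timestep, the time or the initial condition.

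\subsection{Properties of Langevin dynamics}

The generator of \eqref{eq:langevin} is $\cL=A+B+\gamma C$, where
\[
A=M^{-1}p\cdot\nabla_q,\qquad B=-\nabla V\cdot\nabla_p,\qquad C=-M^{-1}p\cdot\nabla_p+\beta^{-1}\Delta_p .
\]
These operators map $\cS$ to itself and vanish on constants. Put
\[
g=\beta p^TM^{-1}\nabla V=\beta AH=-\beta BH .
\]
The vector fields $A$ and $B$ are divergence free, and integration by parts gives
\begin{equation}\label{eq:adjoints}
A^*=-\rme^{\beta H}A\,\rme^{-\beta H}=-A+g,\qquad
B^*=-\rme^{\beta H}B\,\rme^{-\beta H}=-B-g,\qquad C^*=C .
\end{equation}
Hence $\cL^*=-A-B+\gamma C$ is conjugate to $\cL$ by the reflection $p\mapsto-p$, and $\cL^*\one=0$. The following result is Theorem~2.2 of LMS, where it is deduced from the work of Talay and Kopec. We prove it in Section~\ref{sec:poisson}.

\begin{theorem}\label{thm:poisson}
The operators $\cL$ and $\cL^*$ are bijections of $\tS$.
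\end{theorem}

\subsection{Splitting schemes and their invariant measures}

A \emph{splitting scheme} is a Markov chain with evolution operator
\begin{equation}\label{eq:scheme}
P_h=\rme^{ha_1X_1}\cdots\rme^{ha_mX_m},\qquad X_i\in\{A,B,\gamma C\},\quad a_i>0,
\end{equation}
where the weights attached to each of the three generators sum to one. One step runs the \emph{elementary dynamics} generated by $X_1,\dots,X_m$, in this order, for times $ha_1,\dots,ha_m$. The scheme is \emph{symmetric} if the product is a palindrome. As $(Z,Y,X)$ ranges over the permutations of $(A,B,\gamma C)$, we obtain the six first-order and the six second-order schemes
\[
P_h^{Z,Y,X}=\rme^{hZ}\rme^{hY}\rme^{hX},\qquad
P_h^{Z,Y,X,Y,Z}=\rme^{hZ/2}\rme^{hY/2}\rme^{hX}\rme^{hY/2}\rme^{hZ/2}.
\]

\begin{proposition}\label{prop:invariant}
For every splitting scheme there is $h^*\in(0,1]$ such that $P_h$ has a unique invariant probability measure $\mu_h$ for $0<h\leq h^*$. Moreover, $\sup_{0<h\leq h^*}\mu_h(\Li_s)<\infty$ for every $s$.
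\end{proposition}

\subsection{Error estimates}

Expanding the exponentials in \eqref{eq:scheme} defines a formal power series
\[
\widehat P(h)=\Id+h\sum_{j\geq0}h^j\cA_j,\qquad \cA_0=\cL .
\]
Each $\cA_j$ is a polynomial in $A,B,C$ with $\cA_j\one=0$, so $\cA_j^*$ maps $\cS$ into $\tS$. By Theorem~\ref{thm:poisson}, the recursion
\begin{equation}\label{eq:recursion}
f_0=\one,\qquad \cL^*f_k=-\sum_{j=1}^k\cA_j^*f_{k-j},\qquad f_k\in\tS\quad(k\geq1)
\end{equation}
has exactly one solution. Equivalently, $F(h)=\sum_kh^kf_k$ is the only formal series with coefficients in $\cS$ such that
\begin{equation}\label{eq:formal}
\widehat P(h)^*F(h)=F(h),\qquad \mu(F(h))=1 .
\end{equation}

\begin{proposition}\label{prop:expansion}
For every splitting scheme, every $n\geq1$ and every $\psi\in\cS$, there is $K$ such that
\[
\Big|\mu_h(\psi)-\sum_{k=0}^{n-1}h^k\mu(\psi f_k)\Big|\leq Kh^n,\qquad 0<h\leq h^*.
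\]
If the scheme is symmetric, then $f_k=0$ for all odd $k$.
\end{proposition}

\begin{theorem}[First-order schemes]\label{thm:first}
For each first-order scheme, $f_1\in\tS$ and
\[
\mu_h(\psi)=\mu(\psi)+h\,\mu(\psi f_1)+\mathrm O(h^2)\qquad\text{for all }\psi\in\cS .
\]
The six corrections are determined by
\begin{align*}
\cL^*f_1^{\gamma C,B,A}&=-\tfrac12(A+B)g,\\
f_1^{\gamma C,A,B}&=f_1^{A,B,\gamma C}=-f_1^{B,A,\gamma C}=-f_1^{\gamma C,B,A},\\
f_1^{A,\gamma C,B}&=-f_1^{B,\gamma C,A}=f_1^{\gamma C,B,A}-g .
\end{align*}
\end{theorem}

\begin{theorem}[Second-order schemes]\label{thm:second}
For each second-order scheme,
\[
\mu_h(\psi)=\mu(\psi)+h^2\mu(\psi f_2)+\mathrm O(h^4)\qquad\text{for all }\psi\in\cS ,
\]
where $f_2\in\tS$ solves $\cL^*f_2=-\cA_2^*\one$. In particular,
\begin{align*}
\cL^*f_2^{\gamma C,B,A,B,\gamma C}&=\tfrac1{12}(A+B)\big(A+\tfrac12B\big)g,&
f_2^{A,B,\gamma C,B,A}&=f_2^{\gamma C,B,A,B,\gamma C}+\tfrac18(A+B)g,\\
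\cL^*f_2^{\gamma C,A,B,A,\gamma C}&=-\tfrac1{12}(A+B)\big(B+\tfrac12A\big)g,&
f_2^{B,A,\gamma C,A,B}&=f_2^{\gamma C,A,B,A,\gamma C}-\tfrac18(A+B)g .
\end{align*}
\end{theorem}

\section{Proofs of the results}\label{sec:proofs}

We write $x=(q,p)$, and denote by $T_t=\rme^{t\cL}$ the Markov semigroup of \eqref{eq:langevin}. Let $\lambda>0$ be the smallest eigenvalue of $\Gamma=\gamma M^{-1}$.

\subsection{Moment estimates and proof of Proposition~\ref{prop:invariant}}

\begin{lemma}\label{lem:moments}
Run the Langevin dynamics for any time, or an elementary dynamics for a time at most $1$, or a splitting scheme with $h\leq1$ for any number of steps. If the friction has acted for a total time $\tau$, the final momentum satisfies
\[
|p|\leq\rme^{-\lambda\tau}|p_0|+\xi,
\]
where each moment of $\xi\geq0$ is bounded independently of the duration, of $h$ and of the initial condition.
\end{lemma}

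\begin{proof}
Lay the substeps of a scheme end to end, so that one step lasts $3h$. In all three cases,
\[
\rmd p_t=-b(t)\nabla V(q_t)\,\rmd t+c(t)\big(-\Gamma p_t\,\rmd t+\sigma\,\rmd W_t\big)
\]
with deterministic switches $b(t),c(t)\in\{0,1\}$, and $\tau_t=\int_0^tc$ satisfies $\tau_t-\tau_r\geq(t-r)/3-1$ for $r\leq t$. By variation of constants,
\[
p_t=\rme^{-\Gamma\tau_t}p_0-\int_0^t\rme^{-\Gamma(\tau_t-\tau_r)}b(r)\nabla V(q_r)\,\rmd r+G_t ,
\]
where $G_t$ is a centered Gaussian vector with covariance $\beta^{-1}M(\Id-\rme^{-2\Gamma\tau_t})\leq\beta^{-1}M$. The integral has norm at most $3\lambda^{-1}\rme^\lambda\|\nabla V\|_\infty$.
\end{proof}

Let $\rho=\rme^{-\lambda}$. By convexity, $(\rho|p|+\xi)^{2s}\leq\rho|p|^{2s}+(1-\rho)^{1-2s}\xi^{2s}$. The lemma therefore gives constants $b_s>0$ and $K$ such that
\begin{equation}\label{eq:lyapunov}
T_1\Li_s\leq\rho\Li_s+b_s,\qquad
\rme^{tX}\Li_s\leq K\Li_s\quad\text{for }0\leq t\leq1,\ X\in\{A,B,\gamma C,\cL\}.
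\end{equation}
It also allows us to take expectations in It\^o's formula. For the same $X$,
\begin{equation}\label{eq:dynkin}
\rme^{tX}\varphi=\varphi+\int_0^t\rme^{rX}X\varphi\,\rmd r,\qquad\varphi\in\cS .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
The chain is Feller, and by Lemma~\ref{lem:moments} its laws from a fixed initial point are tight. By the Krylov--Bogoliubov theorem it has an invariant probability measure $\mu_h$. Applied to $n$ steps of the stationary chain, the lemma gives
\[
\big\|\min(|p|,N)\big\|_{L^{2s}(\mu_h)}\leq\big\|\min(\rme^{-\lambda nh}|p|,N)\big\|_{L^{2s}(\mu_h)}+K .
\]
Letting $n\to\infty$ and then $N\to\infty$ proves the moment bound.

For uniqueness, pick an $A$-substep in the second step, and the nearest $C$-substep on each side of it. Condition on the state before the first of these $C$-substeps. Just after it, $q$ is fixed and $p$ is a nondegenerate Gaussian vector. The deterministic substeps that follow have Jacobians $\Id+\mathrm O(h)$, uniformly on $\cE$. The position $Q(p)$ to which they lead, lifted to $\RR^D$, thus satisfies
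\[
\nabla_pQ=haM^{-1}(\Id+\mathrm O(h)),
\]
where $a>0$ is the total weight of their $A$-substeps. For small $h$, the map $Q$ is therefore a diffeomorphism of $\RR^D$, and the position has a positive density. After the second $C$-substep the law of $(q,p)$ is equivalent to Lebesgue measure, and every later substep preserves this property. So $P_h^3(x,\cdot)$ is equivalent to Lebesgue measure for all $x$, and so is every nonzero finite invariant measure. If there were two invariant probability measures, the positive and negative parts of their difference would be nonzero, invariant and mutually singular, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{sec:poisson}

\begin{lemma}\label{lem:shift}
Let $\varphi\in\cS$ and let $r$ be a multi-index. With constants $K_r$ independent of $\varphi$:
\begin{itemize}
\item[(a)] for $0\leq t\leq1$, $T_t\varphi$ is smooth and $|\partial^rT_t\varphi|\leq K_r\sum_{|j|\leq|r|}\big(T_t|\partial^j\varphi|^2\big)^{1/2}$;
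\item[(b)] $|\partial^rT_1\varphi|\leq K_r\big(T_1|\varphi|^2\big)^{1/2}$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(c)] for each compact subset of $\cE$ there is $\delta>0$ such that, for $x,y$ in this set, the laws $T_1(x,\cdot)$ and $T_1(y,\cdot)$ can be coupled so as to coincide with probability at least $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x_t=(q_t,p_t)$ solve \eqref{eq:langevin} with $x_0=x$. For $v=(v_q,v_p)\in\RR^{2D}$, set
\[
z_t=(1-t)^2\big[(1+2t)v_q+tM^{-1}v_p\big],\qquad \zeta_t(v)=(z_t,M\dot z_t).
\]
Then $\zeta_t$ is linear in $v$, with $\zeta_0(v)=v$ and $\zeta_1(v)=0$. The process $x_t+\zeta_t(v)$ starts from $x+v$ and solves \eqref{eq:langevin} with $\rmd W_t$ replaced by $\rmd W_t+u_t\,\rmd t$, where
\[
\sigma u_t=M\ddot z_t+\gamma\dot z_t+\nabla V(q_t+z_t)-\nabla V(q_t).
\]
For $v$ in a bounded set and $t\leq1$, the drift $u_t$ and each of its $v$-derivatives are bounded by deterministic constants independent of $x$. By Girsanov's theorem, $W_t+\int_0^tu$ is a Brownian motion on $[0,1]$ under the probability with density
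\[
R_v=\exp\Big(-\int_0^1u_t\cdot\rmd W_t-\frac12\int_0^1|u_t|^2\,\rmd t\Big).
\]
Equation \eqref{eq:langevin} has Lipschitz coefficients, so its solution is unique in law. Hence, for every measurable $\varphi$ of polynomial growth,
\begin{equation}\label{eq:shift}
T_t\varphi(x+v)=\EE\big[\varphi\big(x_t+\zeta_t(v)\big)R_v\big],\qquad0\leq t\leq1 .
\end{equation}

The trajectory $x_t$ does not depend on $v$, which makes this identity easy to differentiate. Let $1\leq k<\infty$. The Burkholder--Davis--Gundy inequality bounds the $L^k$ norm of a stochastic integral over $[0,1]$ by a multiple of the supremum norm of its integrand. So $v\mapsto\log R_v$ is smooth with values in $L^k$, with bounds independent of $x$. Also, $\EE R_v^k\leq\exp(k^2\|u\|_\infty^2/2)$. H\"older's inequality and the bound $|\rme^a-\rme^b-\rme^b(a-b)|\leq(a-b)^2(\rme^a+\rme^b)$ then give $\nabla_vR_v=R_v\nabla_v\log R_v$ in every $L^k$. By induction, $v\mapsto R_v$ is smooth in every $L^k$, and its derivatives at $v=0$ are bounded independently of $x$. For $\varphi\in\cS$, the first factor in \eqref{eq:shift} is also smooth in $L^2$, by Taylor's formula and Lemma~\ref{lem:moments}.

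Differentiating \eqref{eq:shift} at $v=0$ and applying the Cauchy--Schwarz inequality gives (a). At $t=1$ the first factor is $\varphi(x_1)$, so all derivatives fall on $R_v$, which gives (b). Finally, \eqref{eq:shift} shows that $T_1(x,\cdot)$ and $T_1(x+v,\cdot)$ both dominate the measure $\EE[\min(1,R_v)\one_{\{x_1\in\cdot\}}]$. By Jensen's inequality its mass is at least $\exp(-\EE|\log R_v|)$, which is bounded below for bounded $v$. This gives (c).
\end{proof}

By (a) and \eqref{eq:lyapunov}, $T_t$ preserves $\cS$. We recover the invariance of $\mu$, since $\frac{\rmd}{\rmd t}\mu(T_t\varphi)=\mu(\cL T_t\varphi)=0$. Now fix $\psi\in\tS$, and $s$ such that $|\psi|\leq K\Li_s$.

\paragraph{Decay of the semigroup.}
Put $w(x,y)=\Li_s(x)+\Li_s(y)$ and $w_0=4b_s/(1-\rho)$. Take $\delta$ from (c) for the set $\{\Li_s\leq w_0\}$, and let $\Lambda=4b_s/\delta$. Suppose that
\begin{equation}\label{eq:oscillation}
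|\varphi(x)-\varphi(y)|\leq\Lambda+w(x,y)\qquad\text{for all }x,y .
\end{equation}
Couple $T_1(x,\cdot)$ and $T_1(y,\cdot)$ as in (c) when $w=w(x,y)\leq w_0$, and arbitrarily otherwise. By \eqref{eq:lyapunov},
\[
|T_1\varphi(x)-T_1\varphi(y)|\leq
\begin{cases}
(1-\delta)\Lambda+\rho w+2b_s=(1-\frac\delta2)\Lambda+\rho w,&w\leq w_0,\\[2pt]
\Lambda+\rho w+2b_s\leq\Lambda+\frac{1+\rho}2w,&w>w_0 .
\end{cases}
\]
Both bounds are at most $\theta(\Lambda+w)$, with
\[
\theta=\max\Big\{1-\frac\delta2,\ \frac{\Lambda+(1+\rho)w_0/2}{\Lambda+w_0}\Big\}<1 .
\]
Thus $\theta^{-1}T_1\varphi$ again satisfies \eqref{eq:oscillation}. By \eqref{eq:lyapunov}, a fixed multiple of $T_t\psi$ satisfies \eqref{eq:oscillation} for $0\leq t\leq1$. Iterating, and then integrating in $y$ against $\mu$, we obtain
\begin{equation}\label{eq:decay}
|T_t\psi|\leq K\theta^t\Li_s,\qquad t\geq0 .
\end{equation}

\paragraph{Solution of the Poisson equation.}
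For $t\geq1$, apply (b) to $T_{t-1}\psi$ and use \eqref{eq:decay} and \eqref{eq:lyapunov}. For $t\leq1$, apply (a) to $\psi$. For every $r$ we find $K$ and $s'$ such that
\[
|\partial^rT_t\psi|\leq K\theta^t\Li_{s'},\qquad t\geq0 .
\]
Hence $\phi=-\int_0^\infty T_t\psi\,\rmd t$ belongs to $\tS$. It satisfies $T_\eta\phi-\phi=\int_0^\eta T_t\psi\,\rmd t$. Dividing by $\eta$ and letting $\eta\to0$ gives $\cL\phi=\psi$, by \eqref{eq:dynkin}. So $\cL$ maps $\tS$ onto itself. If $\cL\psi=0$, then $T_t\psi=\psi$ by \eqref{eq:dynkin}, and $\psi=0$ by \eqref{eq:decay}. So $\cL$ is also injective. The statement for $\cL^*$ follows by reflecting the momentum. \qed

\subsection{Proof of Proposition~\ref{prop:expansion}}

Fix $n\geq1$ and $\varphi\in\cS$. Iterating \eqref{eq:dynkin} and using \eqref{eq:lyapunov}, we see that $\rme^{ha_iX_i}\varphi$ differs from its Taylor polynomial of degree $n$ in $h$ by at most $Kh^{n+1}\Li_s$, for some $s$. Apply this to the factors of $P_h$ from right to left. At each stage the Taylor coefficients lie in $\cS$, and earlier remainders keep their size by \eqref{eq:lyapunov}. Therefore, for some $s$,
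\[
|P_h\varphi-\varphi-hQ_h\varphi|\leq Kh^{n+1}\Li_s,\qquad Q_h=\sum_{j=0}^{n-1}h^j\cA_j .
\]
Integrating against $\mu_h$ and using Proposition~\ref{prop:invariant} gives $\mu_h(Q_h\varphi)=\mathrm O(h^n)$. By \eqref{eq:recursion}, the polynomial $Q_h^*\sum_{k<n}h^kf_k$ is divisible by $h^n$. The error functional
\[
e_h(\psi)=\mu_h(\psi)-\sum_{k=0}^{n-1}h^k\mu(\psi f_k)
\]
thus satisfies $e_h(Q_h\varphi)=\mathrm O(h^n)$ for every $\varphi\in\cS$. Moreover, $e_h(\one)=0$.

Given $\psi\in\cS$, use Theorem~\ref{thm:poisson} to choose $\varphi\in\tS$ with $\cL\varphi=\psi-\mu(\psi)$. Then
\[
e_h(\psi)=e_h(\cL\varphi)=-\sum_{j=1}^{n-1}h^je_h(\cA_j\varphi)+\mathrm O(h^n).
\]
The functions $\cA_j\varphi$ lie in $\cS$ and do not depend on $h$. So if $k<n$ and $e_h$ is $\mathrm O(h^k)$ on each element of $\cS$, then it is $\mathrm O(h^{k+1})$ on each element of $\cS$. The moment bound gives the case $k=0$, and induction gives $e_h(\psi)=\mathrm O(h^n)$.

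For a symmetric scheme, $\widehat P(-h)=\widehat P(h)^{-1}$ as formal series. Hence $F(-h)$ also solves \eqref{eq:formal}, and $F(-h)=F(h)$ by uniqueness. \qed

\subsection{Proof of Theorems~\ref{thm:first} and~\ref{thm:second}}

The two expansions are the cases $n=2$ and $n=4$ of Proposition~\ref{prop:expansion}. By \eqref{eq:recursion}, $\cL^*f_1=-\cA_1^*\one$, and for symmetric schemes $\cL^*f_2=-\cA_2^*\one$. It remains to compute these functions. All series below are formal. We treat the two orderings together by letting $(X,Y,\varepsilon)$ be $(B,A,1)$ or $(A,B,-1)$, so that
\begin{equation}\label{eq:XY}
\beta YH=-\beta XH=\varepsilon g .
\end{equation}

\paragraph{Energy errors.}
Let $\Phi$ be a product of exponentials of multiples of $hA$ and $hB$. By \eqref{eq:adjoints}, $\Phi^*=\rme^{\beta H}\Phi^{-1}\rme^{-\beta H}$. Since $\Phi^{-1}$ acts by a change of variables,
\[
\Phi^*\one=\exp\big(\beta(H-\Phi^{-1}H)\big).
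\]
For $\Phi=\rme^{hX}\rme^{hY}$, the exponent is $-\frac{\beta h^2}2(Y^2+2YX+X^2)H+\mathrm O(h^3)$. By \eqref{eq:XY},
\begin{equation}\label{eq:euler}
\big(\rme^{hX}\rme^{hY}\big)^*\one=\one+\frac{\varepsilon h^2}2(A+B)g+\mathrm O(h^3).
\end{equation}
For $\Phi=\rme^{hX/2}\rme^{hY}\rme^{hX/2}$, the inverse agrees up to order $h^2$ with $\rme^{-h(A+B)}$, which preserves $H$. The exponent therefore starts at order $h^3$, with coefficient
\begin{multline*}
\beta\Big[\tfrac16(X^3+Y^3)+\tfrac14(XY^2+Y^2X+XYX)+\tfrac18(X^2Y+YX^2)\Big]H\\
=-\varepsilon\Big[\tfrac1{24}X^2+\tfrac1{12}Y^2+\tfrac18YX\Big]g .
\end{multline*}
Since $ABg=BAg=-2\beta\,p^TM^{-1}(\nabla^2V)M^{-1}\nabla V$, this expression factorizes, and
\begin{equation}\label{eq:verlet}
\big(\rme^{hX/2}\rme^{hY}\rme^{hX/2}\big)^*\one=\one-\frac{\varepsilon h^3}{12}(A+B)\big(Y+\tfrac12X\big)g+\mathrm O(h^4).
\end{equation}
As $C^*=C$ and $C\one=0$, exponentials of $h\gamma C$ placed at either end of $\Phi$ do not change the displayed terms in \eqref{eq:euler} and \eqref{eq:verlet}. Hence
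\begin{equation}\label{eq:reference}
\cL^*f_1^{\gamma C,X,Y}=-\frac\varepsilon2(A+B)g,\qquad
\cL^*f_2^{\gamma C,X,Y,X,\gamma C}=\frac\varepsilon{12}(A+B)\big(Y+\tfrac12X\big)g .
\end{equation}
In particular, $f_1^{\gamma C,A,B}=-f_1^{\gamma C,B,A}$.

\paragraph{Cyclic permutations.}
If $F$ solves \eqref{eq:formal} for a scheme written as a product $UU'$, then $U^*F$ solves it for $U'U$. Indeed,
\[
(U'U)^*U^*F=U^*(UU')^*F=U^*F,\qquad \mu(U^*F)=\mu(F\,U\one)=1 .
\]
Start from $P_h^{\gamma C,X,Y}$ and take $U=\rme^{h\gamma C}$ or $U=\rme^{h\gamma C}\rme^{hX}$. Since $X^*\one=-\varepsilon g$, the terms of order $h$ give
\begin{equation}\label{eq:cyclic1}
f_1^{X,Y,\gamma C}=f_1^{\gamma C,X,Y},\qquad f_1^{Y,\gamma C,X}=f_1^{\gamma C,X,Y}-\varepsilon g .
\end{equation}
Next, start from $P_h^{\gamma C,X,Y,X,\gamma C}$ and take $U=\rme^{h\gamma C/2}\rme^{hX/2}\rme^{hY/2}$. Then $U^*F=U^*\one+h^2f_2+\mathrm O(h^3)$, and \eqref{eq:euler} with step $h/2$ gives
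\begin{equation}\label{eq:cyclic2}
f_2^{Y,X,\gamma C,X,Y}=f_2^{\gamma C,X,Y,X,\gamma C}+\frac\varepsilon8(A+B)g .
\end{equation}
For $\varepsilon=\pm1$, equations \eqref{eq:reference}--\eqref{eq:cyclic2} are the formulas of the two theorems. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\small
\item \textsc{Abdulle, A., Vilmart, G. \& Zygalakis, K.\,C.} (2014) High order numerical approximation of the invariant measure of ergodic SDEs. \emph{SIAM J. Numer. Anal.}, \textbf{52}, 1600--1622.
\item \textsc{Abdulle, A., Vilmart, G. \& Zygalakis, K.\,C.} (2015) Long time accuracy of Lie--Trotter splitting methods for Langevin dynamics. \emph{SIAM J. Numer. Anal.}, \textbf{53}, 1--16.
\item \textsc{Bou-Rabee, N.} (2026) Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
\item \textsc{Bou-Rabee, N. \& Owhadi, H.} (2010) Long-run accuracy of variational integrators in the stochastic context. \emph{SIAM J. Numer. Anal.}, \textbf{48}, 278--297.
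\item \textsc{Debussche, A. \& Faou, E.} (2012) Weak backward error analysis for SDEs. \emph{SIAM J. Numer. Anal.}, \textbf{50}, 1735--1752.
\item \textsc{Gouraud, N., Journel, L. \& Monmarch\'e, P.} (2024) The velocity jump Langevin process and its splitting scheme: long time convergence and numerical accuracy. arXiv:2410.08846.
\item \textsc{Guillin, A. \& Wang, F.-Y.} (2012) Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, \textbf{253}, 20--40.
\item \textsc{Hairer, E., Lubich, C. \& Wanner, G.} (2006) \emph{Geometric Numerical Integration}, 2nd edn. Springer.
\item \textsc{Hairer, M. \& Mattingly, J.\,C.} (2011) Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, pp.~109--117.
\item \textsc{Hairer, M., Mattingly, J.\,C. \& Scheutzow, M.} (2011) Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, \textbf{149}, 223--259.
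\item \textsc{Journel, L.} (2023) Weak error expansion of a stopped numerical scheme for singular Langevin process. arXiv:2306.13523.
\item \textsc{Kopec, M.} (2013) Weak backward error analysis for Langevin process. arXiv:1310.2599.
\item \textsc{Leimkuhler, B. \& Matthews, C.} (2013) Rational construction of stochastic numerical methods for molecular sampling. \emph{Appl. Math. Res. Express}, \textbf{2013}, 34--56.
\item \textsc{Leimkuhler, B., Matthews, C. \& Stoltz, G.} (2016) The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. \emph{IMA J. Numer. Anal.}, \textbf{36}, 13--79. Statement numbers refer to arXiv:1308.5814.
\item \textsc{Mattingly, J.\,C., Stuart, A.\,M. \& Higham, D.\,J.} (2002) Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.}, \textbf{101}, 185--232.
\item \textsc{Mattingly, J.\,C., Stuart, A.\,M. \& Tretyakov, M.\,V.} (2010) Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.}, \textbf{48}, 552--577.
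\item \textsc{Talay, D.} (2002) Stochastic Hamiltonian systems: exponential convergence to the invariant measure, and discretization by the implicit Euler scheme. \emph{Markov Process. Related Fields}, \textbf{8}, 163--198.
\item \textsc{Talay, D. \& Tubaro, L.} (1990) Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, \textbf{8}, 483--509.
\item \textsc{Ye, X. \& Zhang, Z.} (2026) Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930.
\end{list}

\end{document}
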